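# Diminution: The Exact Complexity of Checking and Finding Reduced Grounding Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

A *diminution* of an answer set program is a subset of its Herbrand universe over which the program is grounded. Yang, Zhu, Wu and Ji showed that recognizing admissible or safe diminutions is coNP-hard. Their revised paper proves $\Pi_2^P$-completeness of admissibility for normal programs, when the full grounding counts as part of the input. We classify both checking and existence for stratified, normal and disjunctive function-free programs without aggregates or built-ins, under fixed rules, bounded arity and no restriction. Checking an unrestricted program is complete for $\mathrm{coNEXP}^{\mathrm{NP}}$ if it is normal, and for $\mathrm{coNEXP}^{\Sigma_2^P}$ if it is disjunctive. Existence of a nontrivial diminution is $\Sigma_3^P$-complete for normal programs with fixed rules, and $\Sigma_5^P$-complete for disjunctive programs of bounded arity at least two. In all nine cases, approximating the size of a smallest diminution within a factor $n^{1-\varepsilon}$, for $n$ constants, is as hard as existence. The lower bounds of the classification come from a single realization theorem.

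## 1 Introduction

Answer Set Programming (ASP) systems usually instantiate a program before solving it, and the instantiation can be far larger than the program. Yang et al. (2025) proposed substituting only the constants of a chosen set $D$. They call $D$ *admissible* if every answer set obtained this way extends to an answer set of the full grounding. It is *safe* if, in addition, every answer set of the full grounding is such an extension.

How hard is it to recognize such a set, or to find one? Theorem 5 of Yang et al. (2025) states that recognition is coNP-hard. The revised version of that paper (Yang et al., revised, Theorem 7) proves $\Pi_2^P$-completeness of admissibility for normal programs under the *ground-size measure*, which includes both groundings in the input size. For existence it states an upper bound without a matching lower bound. This leaves open the cost in terms of the program itself, the quantity that matters when the full grounding is too large to build.

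We answer these questions as follows.

1. Theorem 1 gives matching bounds for checking and existence, for three types of program in three regimes. It covers admissible, safe and predicate-preserving diminutions. The earlier $\Pi_2^P$ result corresponds to one of its eighteen entries.
2. Theorem 2 explains the bounds. Apart from a mandatory core of constants, the proper diminutions of a program can form any family whose membership problem lies in the checking class. For normal and disjunctive programs, safety stays equally hard when admissibility is guaranteed.
3. Corollary 1 shows that the minimum size of a diminution is hard to approximate.
4. Theorem 3 treats one-constant domains of unrestricted programs. Even there, admissibility is NEXP-complete for normal programs.

We review earlier work and fix notation first, and then prove these results. The appendix contains the encoding of computations by rules.

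## 2 Related Works

The closest work is the two versions of the paper of Yang et al. From the hardness proof of the revised version we take two ideas: an omitted constant can switch rules on, and inclusion of answer sets can fix a universally quantified assignment. That reduction uses constraints and rules that depend on the input formula. Our fixed-rule reductions need neither, and they control all subsets of the universe simultaneously.

The complexity of ordinary reasoning in ASP is well understood (Eiter, Gottlob and Mannila 1997; Dantsin et al. 2001), also under bounded arity (Eiter et al. 2007). We use three standard devices from this literature: simulation of Turing machines by definite rules, evaluation of an NP condition by one long rule (going back to Chandra and Merlin 1977), and saturation (Eiter and Gottlob 1995). Eiter et al. (2024) obtain a similar pattern of classes for non-ground epistemic programs.

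Related comparisons of answer sets arise in program correspondence (Eiter, Tompits and Woltran 2005) and in abstraction (Saribatur and Eiter 2021). In particular, Saribatur, Eiter and Schüller (2021) study spurious answer sets of non-ground abstractions, where $\mathrm{NEXP}^{\mathrm{NP}}$ and $\Sigma_3^P$ also arise. Abstraction merges constants and rewrites rules. A diminution only removes rule instances.

## 3 Preliminaries

### 3.1 Basic Definitions

A *program* is a finite set of function-free rules

$$a_1\lor\dots\lor a_h\gets b_1,\dots,b_m,\ \mathit{not}\ b_{m+1},\dots,\mathit{not}\ b_n,$$

in which every variable occurs in one of $b_1,\dots,b_m$. There are no aggregates or built-ins. A *constraint* has $h=0$, and a *fact* is a rule consisting of one ground atom.

We distinguish three *types*. Arbitrary programs are *disjunctive*. A program is *normal* if always $h\le1$. It is *stratified* if it is normal and no cycle of its predicate dependency graph passes through a negation. A negation-free program with $h=1$ throughout is *definite*.

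The set of constants of $P$ is $HU(P)$, with one fresh constant if there are none. For $D\subseteq HU(P)$, the program $P|_D$ contains all instances of rules of $P$ that map the variables into $D$. Thus ground rules are always kept.

For a ground program $Q$, the reduct $Q^I$ deletes the rules containing some $\mathit{not}\ b$ with $b\in I$, and deletes the remaining negative literals. The set $I$ is an *answer set* if it is a minimal model of $Q^I$. We write $AS(Q)$ for the set of answer sets, and $AS(P)=AS(P|_{HU(P)})$.

### 3.2 Splitting and Shifting

We use two known results.

**Splitting** (Lifschitz and Turner 1994). Let $B,T$ be ground constraint-free programs such that no head atom of $T$ occurs in $B$. Then $AS(B\cup T)=\bigcup_{X\in AS(B)}AS(T\cup X)$, where $X$ is read as a set of facts. We will list programs in layers and evaluate them from the first layer to the last.

**Shifting** (Ben-Eliyahu and Dechter 1994). Suppose that no two atoms in one head of a ground program lie on a common positive cycle. Then replacing each rule $a\lor b\gets B$ by $a\gets B,\mathit{not}\ b$ and $b\gets B,\mathit{not}\ a$ preserves the answer sets.

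Call a program *shiftable* if every disjunctive head has two atoms with different predicates, and neither predicate lies on a positive cycle of the predicate dependency graph. Shifting such a program gives a normal program with the same answer sets over every $D$.

### 3.3 Complexity Classes

Let $\Sigma_j^E=\mathrm{NEXP}^{\Sigma_{j-1}^P}$, and let $\Pi_j^E$ be the class of complements. A language is in $\Sigma_j^E$ exactly when it is defined by $j$ alternating quantifiers, starting with $\exists$, over strings of length $2^{\mathrm{poly}}$, followed by a polynomial-time predicate (see Lück 2016, Lemma 7). Reductions are polynomial-time many-one, and logspace for P.

## 4 Definitions and Properties of Diminution

### 4.1 Definitions of Diminution

**Definition 1** (Yang et al. 2025). A set $D\subseteq HU(P)$ is *admissible* if every $I\in AS(P|_D)$ is contained in some $J\in AS(P)$. It is *safe* if it is admissible and every $J\in AS(P)$ contains some $I\in AS(P|_D)$. Given a set of predicates, either notion is *preserving* if, moreover, every $I\in AS(P|_D)$ agrees on those predicates with some $J\in AS(P)$.

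We call $D$ *nontrivial* if $\emptyset\ne D\ne HU(P)$ and $AS(P|_D)\ne\emptyset$. The revised paper reserves the word "diminution" for nontrivial admissible sets.

**Example 1.** Consider the program

$$\mathit{item}(a).\qquad \mathit{key}(b).\qquad \mathit{goal}\lor\mathit{skip}.\qquad \mathit{skip}\gets\mathit{key}(X).$$

Over $\{a\}$ there is an answer set containing $\mathit{goal}$. In the full grounding $\mathit{skip}$ is forced and $\mathit{goal}$ is false, so $\{a\}$ is not admissible. Adding $\mathit{goal}\gets\mathit{key}(X)$ makes $\{a\}$ safe. Our first construction replaces this last rule by a computation.

**Definition 2.** For each notion of Definition 1, CHECK asks whether a given $D$ has the property, and EXISTS asks whether some nontrivial $D$ has it. We consider three *regimes*.

- **F (fixed rules).** The rules other than facts are fixed. Completeness means membership for every rule set and hardness for some rule set.
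- **B (bounded arity).** Arities are at most a fixed number $a\ge2$.
- **U (unrestricted).** The program is arbitrary within its type.

### 4.2 Complexity of Diminution

**Theorem 1.** *For admissible and safe diminutions, and for their preserving variants, the two problems are complete for the following classes.*

| Problem | Type | F | B | U |
|---|---|---|---|---|
| CHECK | stratified | P | $\Delta_2^P$ | EXP |
| CHECK | normal | $\Pi_2^P$ | $\Pi_3^P$ | $\Pi_2^E$ |
| CHECK | disjunctive | $\Pi_3^P$ | $\Pi_4^P$ | $\Pi_3^E$ |
| EXISTS | stratified | NP | $\Sigma_2^P$ | EXP |
| EXISTS | normal | $\Sigma_3^P$ | $\Sigma_4^P$ | $\Pi_2^E$ |
| EXISTS | disjunctive | $\Sigma_4^P$ | $\Sigma_5^P$ | $\Pi_3^E$ |

*Column F also holds under the ground-size measure. The classes are unchanged if CHECK also demands nontriviality.*

*Hardness holds for constraint-free programs that have an answer set over every $D$, and in the disjunctive rows for negation-free programs. For CHECK, it holds when $D$ omits exactly one constant.*

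Negation-free normal programs need no row of their own: if such a program has an answer set, monotonicity makes every $D$ safe.

**Proof of the upper bounds.** In regime F, and under the ground-size measure, both groundings have polynomial size. In regime B there are polynomially many ground atoms. In that regime, whether some rule instance over $D$ violates a given interpretation, or derives a given atom from it, is an NP question.

For a stratified program, compute the only candidate answer set of each grounding stratum by stratum, test the constraints, and compare. This takes polynomial time in F, and polynomial time with an NP oracle in B.

For a normal program, we decide $I\in AS(P|_D)$ by computing the least model of the non-constraint rules of the reduct and testing the constraints. This is in P in regime F and in $\Delta_2^P$ in regime B. For a disjunctive program, we test that $I$ is a model of the reduct and that no proper subset is. This is in coNP in regime F and in $\Pi_2^P$ in regime B.

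So the test is in $\Delta_j^P$, with $j=1,2$ for normal programs and $j=2,3$ for disjunctive programs. Every condition in Definition 1, and also nontriviality, has the form $\forall\exists$ over interpretations, followed by such tests. Hence CHECK is in $\Pi_{j+1}^P$. Guessing $D$ gives the bounds for EXISTS in F and B.

In regime U, write down all pairs $(P|_D,P|_{HU(P)})$. There are at most $2^{|P|}$ of them, each of exponential size. The classes P, $\Pi_2^P$ and $\Pi_3^P$ are closed under disjunctions of polynomially many instances. Measured in the length of the list, both problems therefore lie in the CHECK class of column F. Measured in $|P|$, they lie in EXP, $\Pi_2^E$ and $\Pi_3^E$, respectively. ∎

### 4.3 Realizing Prescribed Diminutions

Fix a type and a regime, and let $\mathcal C$ be their CHECK class in Theorem 1. Fix a relation $A\in\mathcal C$ on pairs of binary strings. Given constants $c_0,\dots,c_{k-1}$, let $z_D\in\{0,1\}^k$ record which of them belong to $D$.

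**Theorem 2 (Realization).** *From a string $w$ and unary numbers $k\ge0$ and $\ell\ge1$, one can compute in polynomial time a constraint-free program $P$ of the given type and regime with the following properties.*

1. *$HU(P)$ is the disjoint union of $K$, $\{c_0,\dots,c_{k-1}\}$ and $\{d_1,\dots,d_\ell\}$, where the core $K$ is nonempty and independent of $\ell$.*
2. *$P|_D$ has an answer set for every $D\subseteq HU(P)$.*
3. *For every $D\subsetneq HU(P)$,*
$$D\text{ is admissible}\iff D\text{ is safe}\iff K\subseteq D\text{ and }(w,z_D)\in A.$$

*For the disjunctive type, $P$ is negation-free. In regime F, its rules other than facts depend only on $A$, and logarithmic space suffices.*

*For the normal and disjunctive types, one can likewise compute a constraint-free $P'$ of the same type and regime that satisfies 1 and 2. For $P'$, every $D$ is admissible, and a proper $D$ is safe iff $K\subseteq D$ and $(w,z_D)\in A$.*

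We first represent bit strings. An *order program* $O$ defines $\mathit{pos}$, $\mathit{first}$, $\mathit{last}$ and $\mathit{next}$ on positions $0,\dots,N-1$, where $N\ge2$.

In regimes F and B, $N$ is polynomial, positions are constants, and $O$ consists of facts. In regime U, $N=2^m$ for polynomial $m$, and positions are $m$-tuples over $\{0,1\}$. Position variables such as $I$ and $J$ then abbreviate tuples of distinct variables. Here $O$ has the facts $\mathit{bit}(0)$, $\mathit{bit}(1)$, $\mathit{first}(0,\dots,0)$, $\mathit{last}(1,\dots,1)$ and the rules

$$\mathit{pos}(X_1,\dots,X_m)\gets\mathit{bit}(X_1),\dots,\mathit{bit}(X_m),$$

$$\mathit{next}(\vec X,0,1,\dots,1,\ \vec X,1,0,\dots,0)\gets\mathit{bit}(X_1),\dots,\mathit{bit}(X_j)\qquad(0\le j<m),$$

where $\vec X=X_1,\dots,X_j$.

A string $z\in\{0,1\}^N$ is represented by the facts $[z]=\{\mathsf z^{z_i}(i):i<N\}$, over two predicates $\mathsf z^0,\mathsf z^1$. Strings named $x,y,u$ have their own pairs of predicates. Shorter strings are padded with zeros.

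**Lemma 1 (Verifiers).** *(a) From $(w,1^k)$ one can compute in polynomial time an order program $O$ with $N\ge k$ and a constraint-free program $V$ such that, for all $z\in\{0,1\}^k$,*

$$(w,z)\in A\iff\text{for every }x\in\{0,1\}^N,\text{ some answer set of }O\cup V\cup[z]\cup[x]\text{ contains }\mathit{yes}.\tag{1}$$

*The predicates of $O$, $[z]$ and $[x]$ occur in no head of $V$, and $\mathit{yes}$ is not a fact. For the stratified type, $V$ is stratified and does not mention $x$. Otherwise $V$ is negation-free, and for the normal type it is shiftable.*

*In F and B, all arities are at most two. In F, the rules other than facts depend only on $A$, and logarithmic space suffices. In U, the only constants are $0$ and $1$.*

*(b) In regime U, let $L\in\Sigma_1^E$ for the normal type, or $L\in\Sigma_2^E$ for the disjunctive type. For every sufficiently large polynomial $m=m(|w|)$, one can compute a program $V$ with the same syntactic properties, mentioning neither $z$ nor $x$, such that $w\in L$ iff some answer set of $O\cup V$ contains $\mathit{yes}$.*

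The proof is in the appendix. We write $V^{\mathit{full}}$ for $V$ with the atom $\mathit{full}$ added to the body of every rule that is not a fact.

**Proof of Theorem 2.** Take $O$ and $V$ from Lemma 1(a), and let $K$ be their set of constants. Let $H$ consist of $K$ and fresh constants $c_i$ and $d_j$. For the normal type we build shiftable programs and shift them at the end.

*Step 1: reading the domain.* For each $S\in\{K,H\}$, listed as $s_1,\dots,s_n$, take the facts $\mathit{start}_S(s_1)$, $\mathit{step}_S(s_j,s_{j+1})$ for $j<n$, and $\mathit{end}_S(s_n)$, together with

$$\begin{aligned}
\mathit{seen}_S(X)&\gets\mathit{start}_S(X).\\
\mathit{seen}_S(Y)&\gets\mathit{seen}_S(X),\mathit{step}_S(X,Y).\\
\mathit{all}_S&\gets\mathit{seen}_S(X),\mathit{end}_S(X).
\end{aligned}$$

Write $\mathit{core}$ for $\mathit{all}_K$ and $\mathit{full}$ for $\mathit{all}_H$. Let $G$ consist of these rules and facts, the program $O$, the facts $\mathit{link}(i,c_i)$ for $i<k$, and the rule $\mathit{in}(I)\gets\mathit{link}(I,X)$.

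Let $G_D$ be the least model of $G|_D$. By induction on $j$, it contains $\mathit{seen}_S(s_j)$ iff $s_1,\dots,s_j\in D$. Consequently:

- $\mathit{core}\in G_D$ iff $K\subseteq D$, and $\mathit{full}\in G_D$ iff $D=H$.
- $G_D\subseteq G_H$, and $\mathit{seen}_H(a)\in G_H$ for all $a\in H$.
- If $K\subseteq D$, the order predicates have their intended meaning, and $\mathit{in}(i)\in G_D$ iff bit $i$ of the padded string $z_D$ is 1.

Every variable occurs in a positive body atom. Hence, on inputs $[z]$ and $[x]$, grounding $O\cup V$ over any $D\supseteq K$ gives the same answer sets as grounding it over $K$.

*Step 2: the program $P$ for the normal and disjunctive types.* The layers are as follows.

1. $G$.
2. $\mathsf z^0(I)\lor\mathsf z^1(I)\gets\mathit{pos}(I)$ and $\mathsf x^0(I)\lor\mathsf x^1(I)\gets\mathit{pos}(I)$.
3. The definite rules
$$\begin{aligned}
&\mathit{fit}(I)\gets\mathsf z^0(I).\qquad\mathit{fit}(I)\gets\mathit{in}(I).\qquad \mathit{pre}(I)\gets\mathit{first}(I),\mathit{fit}(I).\\
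&\mathit{pre}(J)\gets\mathit{pre}(I),\mathit{next}(I,J),\mathit{fit}(J).\qquad\mathit{below}\gets\mathit{pre}(I),\mathit{last}(I).
\end{aligned}$$
4. $V^{\mathit{full}}$.
5. The rules
$$\begin{aligned}
&\mathit{bad}\lor\mathit{good}.\qquad\mathit{good}\gets\mathit{core}.\qquad\mathit{goal}\gets\mathit{yes}.\\
&\mathit{goal}\lor\mathit{skip}\gets\mathit{below}.\qquad\mathit{skip}\gets\mathsf z^0(I),\mathit{in}(I).\qquad\mathit{skip}\gets\mathit{full}.
\end{aligned}$$

This program has neither negation nor constraints, so each of its groundings has a minimal model. Every answer set of $P|_H$ is a model of $P|_D$, and so contains an answer set of $P|_D$. Admissibility and safety therefore coincide.

If $K\not\subseteq D$, then $\mathit{core}$ is false, and some answer set of $P|_D$ contains $\mathit{bad}$. No answer set of $P|_H$ does. Thus $D$ is not admissible.

Now let $K\subseteq D$. Layers 1–3 have exactly one answer set $B_D(z,x)$ for each pair $z,x\in\{0,1\}^N$. By monotonicity, $B_D(z,x)\subseteq B_H(z,x)$. The atom $\mathit{below}$ holds iff $z\le z_D$ bitwise. The body $\mathsf z^0(I),\mathit{in}(I)$ has a true instance iff $z_D\not\le z$.

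If $D\ne H$, layer 4 contributes only the set $F$ of facts of $V$. The answer sets of $P|_D$ are then the sets

$$B_D(z,x)\cup F\cup\{\mathit{good}\}\cup X.$$

For $z\ne z_D$, the set $X$ is either $\emptyset$ or $\{\mathit{skip}\}$. For $z=z_D$, both $X=\{\mathit{goal}\}$ and $X=\{\mathit{skip}\}$ occur.

The answer sets of $P|_H$ are the sets

$$B_H(z,x)\cup W\cup\{\mathit{good},\mathit{skip}\}\cup\{\mathit{goal}:\mathit{yes}\in W\},\qquad W\in AS(O\cup V\cup[z]\cup[x]).$$

For every $z,x$ there is at least one such $W$, and it contains $F$. So every restricted answer set without $\mathit{goal}$ extends.

An extension must have the same strings $z$ and $x$, because each answer set contains exactly one atom per string and position. Hence the restricted answer set with $[z_D]$, $[x]$ and $\mathit{goal}$ extends iff some $W$ for $(z_D,x)$ contains $\mathit{yes}$. By (1), $D$ is admissible iff $(w,z_D)\in A$.

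*Step 3: the program $P'$, and $P$ for the stratified type.* Use the following layers. For the stratified type, omit the two bracketed rules.

1. $G$.
2. $\mathsf z^1(I)\gets\mathit{in}(I)$, $\ \mathsf z^0(I)\gets\mathit{pos}(I),\mathit{not}\ \mathit{in}(I)$, and $[\,\mathsf x^0(I)\lor\mathsf x^1(I)\gets\mathit{pos}(I)\,]$.
3. $V$.
4. $\mathit{good}\gets\mathit{core},\mathit{yes}$.
5. $\mathit{bad}\gets\mathit{not}\ \mathit{good}$ and $[\,\mathit{bad}\lor\mathit{fine}\gets\mathit{full}\,]$.

Call a predicate *flooded* if it is $\mathsf z^0$, $\mathsf z^1$ or $\mathit{good}$, or if it occurs in $V$ and is neither a predicate of $O$ nor $\mathsf x^0,\mathsf x^1$. For each flooded predicate $p$, add to its layer the rule

$$p(X_1,\dots,X_n)\gets\mathit{full},\mathit{seen}_H(X_1),\dots,\mathit{seen}_H(X_n).$$

Let $M$ consist of $G_H$ and all atoms over $H$ with flooded predicates.

Every answer set of the full grounding contains $M$. This satisfies all rules with flooded heads and disables $\mathit{bad}\gets\mathit{not}\ \mathit{good}$. Only the bracketed rules remain to be satisfied. So for the stratified type the unique answer set is $M$. For the other types the answer sets are

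$$M\cup[x]\cup\{\mathit{bad}\}\quad\text{and}\quad M\cup[x]\cup\{\mathit{fine}\},\qquad x\in\{0,1\}^N.$$

Let $D\ne H$. Rules with $\mathit{full}$ in the body are now inactive. Every layer is constraint-free and either stratified or negation-free, so an answer set exists. Each answer set contains $\mathit{bad}$ iff it lacks $\mathit{good}$. If $K\not\subseteq D$, it lacks $\mathit{good}$. If $K\subseteq D$, layer 2 produces $[z_D]$ and, when the bracketed rule is present, an arbitrary $[x]$. In that case $\mathit{good}$ holds exactly when $\mathit{yes}$ does.

For the stratified type, the unique restricted answer set is contained in $M$ iff it contains $\mathit{good}$. By (1), this happens iff $K\subseteq D$ and $(w,z_D)\in A$. Both groundings have exactly one answer set, so admissibility and safety coincide.

For the other types, a restricted answer set has at most one $x$-atom per position. It is therefore contained in some $M\cup[x]\cup\{\mathit{bad}\}$, and $D$ is admissible. Further, $D$ is safe iff for every $x$ some restricted answer set lies in $M\cup[x]$. This says that for every $x$ some restricted answer set agrees with $x$ and contains $\mathit{good}$. By (1), that holds iff $K\subseteq D$ and $(w,z_D)\in A$.

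*Step 4: syntactic requirements.* The added rules put no predicate of a disjunctive head on a positive cycle, so the programs for the normal type are shiftable. The flooding rules depend only on $G$, so the program for the stratified type is stratified. In F and B all arities are at most two. In F, the input affects only the facts, and these can be listed in logarithmic space. ∎

### 4.4 Lower Bounds and Consequences

**Proof of the lower bounds in Theorem 1.** For CHECK, let $L$ be complete for $\mathcal C$. Apply Theorem 2 to $A=\{(w,z):w\in L\}$ with $k=0$ and $\ell=1$. The set $D=K$ is nontrivial and omits one constant. It is admissible, and safe, iff $w\in L$.

For EXISTS in regime U, use the same program: $K$ is its only possible proper admissible set.

In regimes F and B, a complete language $L$ for the EXISTS class can be written as

$$w\in L\iff\exists z\in\{0,1\}^{k}\ (w,z)\in A,$$

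with $A\in\mathcal C$ and $k$ polynomial in $|w|$. Apply Theorem 2 with $\ell=1$. If $z$ is a witness, then $K\cup\{c_i:z_i=1\}$ is nontrivial and safe. If there is no witness, no proper subset is admissible.

For the preserving variants, preserve the predicate $\mathit{first}$, which is defined by a fact alone. Finally, fixed rules have polynomial groundings, so column F is also hard under the ground-size measure. ∎

The revised paper's problem EXPAND-DIM asks for a nontrivial admissible set strictly containing a given set $D_0$. The case $D_0=\emptyset$ is EXISTS, and the upper bound is unaffected by $D_0$. So EXPAND-DIM is $\Sigma_3^P$-complete for normal programs under the ground-size measure.

**Corollary 1.** *Fix a type, a regime and $0<\varepsilon<1$, and write $n=|HU(P)|$. It is hard for the corresponding EXISTS class to distinguish the following cases:*

1. *$P$ has a nontrivial safe diminution with at most $n^\varepsilon$ constants.*
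2. *$HU(P)$ is the only admissible diminution of $P$.*

*Hence approximating the minimum size of a nonempty admissible or safe diminution within a factor $n^{1-\varepsilon}$ is hard for that class.*

**Proof.** Repeat the reduction for EXISTS with $\ell=(|K|+k)^{\lceil1/\varepsilon\rceil}$. A witness gives a safe set of size at most $|K|+k\le n^\varepsilon$. Without a witness, case 2 holds. For the last claim, use the gap with $\varepsilon/2$. An approximation returns a value of at most $n^{1-\varepsilon/2}<n$ in case 1, and at least $n$ in case 2. ∎

One might hope that checking becomes easy when the restricted grounding is small. For $|D|=1$ it has at most one instance of each rule, yet the problem remains hard.

**Theorem 3.** *In regime U, restrict CHECK to $|D|=1$. Let $\mathcal E=\mathrm{NEXP}$ for normal programs and $\mathcal E=\mathrm{NEXP}^{\mathrm{NP}}$ for disjunctive programs. Admissibility is $\mathcal E$-complete. Safety is complete for $\{L_1\setminus L_2:L_1,L_2\in\mathcal E\}$. Hardness holds with two constants.*

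**Proof.** Since $P|_D$ has polynomial size, its answer sets can be listed in exponential time. For admissibility, guess an extension of each and verify it on the full grounding, using an NP oracle in the disjunctive case. For failure of the second condition of safety, guess and verify an answer set of $P$ that contains no member of the list. Both procedures are in $\mathcal E$.

For hardness, let $L_1,L_2\in\mathcal E$. Take verifiers $V_1,V_2$ from Lemma 1(b), over the same $O$ and otherwise with disjoint predicates. Combine $O$, the rules and facts of Step 1 defining $\mathit{full}$ for $H=\{0,1\}$, the programs $V_1^{\mathit{full}}$ and $V_2^{\mathit{full}}$, and

$$\begin{aligned}
&\mathit{goal}\lor\mathit{skip}.\qquad\mathit{skip}\gets\mathit{full}.\qquad\mathit{goal}\gets\mathit{yes}_1.\\
&\mathit{flag}\gets\mathit{not}\ \mathit{yes}_2.\qquad\mathit{flag}\lor\mathit{other}\gets\mathit{yes}_2.
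\end{aligned}$$

In the normal case this program is shiftable, and we shift it.

Over $D=\{0\}$ there are two answer sets, $B\cup\{\mathit{flag},\mathit{goal}\}$ and $B\cup\{\mathit{flag},\mathit{skip}\}$. Here $B$ is contained in every answer set of the full grounding.

In the full grounding, $\mathit{skip}$ always holds and the two verifiers choose their answer sets independently. The atom $\mathit{goal}$ can be true iff $w\in L_1$. The atom $\mathit{flag}$ can always be true, and it can be false iff $w\in L_2$. Thus $D$ is admissible iff $w\in L_1$, and safe iff $w\in L_1\setminus L_2$. ∎

## 5 Conclusion

We have determined the complexity of checking and finding diminutions for stratified, normal and disjunctive programs in three regimes. For normal and disjunctive programs, replacing fixed rules by bounded arity costs one level of the polynomial hierarchy, and searching for the domain costs another. Without an arity bound, checking and existence are complete for the same exponential class. These are worst-case results. Theorem 2 shows that general guarantees for selecting small domains will need further restrictions on the encoding, or complexity-theoretic collapses.

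## Appendix: Detailed Proofs

### A.1 Evaluating a Test

A *test* is a predicate $R(v;z,x,y,u)$ of a binary string $v$ and up to four blocks of bits, whose lengths are computed from $v$. The resources allowed depend on the regime.

| Regime | Block lengths | Time to decide $R$ |
|---|---|---|
| F | polynomial in $\lvert v\rvert$ | deterministic polynomial |
| B | polynomial in $\lvert v\rvert$ | nondeterministic polynomial |
| U | $2^{\mathrm{poly}(\lvert v\rvert)}$ | deterministic $2^{\mathrm{poly}(\lvert v\rvert)}$ |

A test is applied to longer blocks by ignoring the surplus bits.

**Lemma 2.** *Let $R$ be a test and $p$ a sufficiently large polynomial. Put $N=p(|v|)$ in F and B, and $N=2^{p(|v|)}$ in U. From $v$ one can compute in polynomial time a definite program $E$ such that, for blocks of length $N$, the least model of $O\cup E\cup[z]\cup[x]\cup[y]\cup[u]$ contains $\mathit{acc}$ iff $R$ holds.*

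*The head predicates of $E$ are new, and unused blocks are not mentioned. In F and B, arities are at most two. In F, only the facts depend on $v$, and logarithmic space suffices. In U, the only constants are $0$ and $1$.*

**Proof.** *Regimes F and U.* Decide $R$ by a deterministic one-tape machine, with one input track for $v$ and one for each used block. The machine starts in cell 0, never moves left of it, and computes the block lengths from $v$. Choose $N$ larger than $|v|$, the block lengths, and the running time plus one. Halting configurations repeat.

Let the content of a cell include the machine state when the head is there. The content at time $t+1$ is then a fixed function $\delta(a,b,c)$ of three adjacent contents at time $t$. A missing neighbour is written $\#$.

Take the facts $\mathit{inp}_{v_i}(i)$ for $i<|v|$, the fact $\mathit{inp}_\square(|v|)$, and the rule $\mathit{inp}_\square(J)\gets\mathit{inp}_\square(I),\mathit{next}(I,J)$. For each $\sigma\in\{0,1,\square\}$ and bits $e_1,\dots,e_4$, take

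$$\mathit{cell}_\gamma(T,I)\gets\mathit{first}(T),\mathit{next}(I',I),\mathit{inp}_\sigma(I),\mathsf z^{e_1}(I),\mathsf x^{e_2}(I),\mathsf y^{e_3}(I),\mathsf u^{e_4}(I),$$

where $\gamma$ is the tape symbol with these tracks, and unused blocks are left out. Take also the variant with $\mathit{first}(I)$ in place of $\mathit{next}(I',I)$ and with the initial state added to $\gamma$.

The transition rules are

$$\begin{aligned}
\mathit{cell}_{\delta(a,b,c)}(T',I)\gets{}&\mathit{next}(T,T'),\ \mathit{cell}_b(T,I),\\
&\mathit{next}(I',I),\ \mathit{cell}_a(T,I'),\ \mathit{next}(I,J),\ \mathit{cell}_c(T,J).
\end{aligned}$$

For $a=\#$, replace the two atoms containing $I'$ by $\mathit{first}(I)$. For $c=\#$, replace the two atoms containing $J$ by $\mathit{last}(I)$. Finally, add $\mathit{acc}\gets\mathit{cell}_\gamma(T,I)$ for each $\gamma$ carrying the accepting state.

By induction on $t$, the least model contains $\mathit{cell}_\gamma(t,i)$ iff cell $i$ has content $\gamma$ at time $t$. This proves the claim.

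*Regime B.* The Cook–Levin construction gives a 3CNF formula $\psi$ with a distinguished variable for each used bit. It is satisfiable with these bits fixed iff $R$ holds.

Introduce a constant for each triple $e\in\{0,1\}^3$, with facts $\mathit{pr}_h(e,e_h)$ for $h=1,2,3$. Add $\mathit{cl}_j(e)$ whenever the values $e$ for the three variables of clause $j$ satisfy that clause. For each used bit $i$ of a block $b$, and each $s\in\{0,1\}$, add the ground rule $\mathit{val}_{b,i}(s)\gets\mathsf b^s(i)$.

Associate one program variable with each variable of $\psi$. Write $X_{j,h}$ for the one associated with the $h$-th variable of clause $j$, and $X_{b,i}$ for the one associated with bit $i$ of $b$. With further variables $C_j$, add the single rule

$$\mathit{acc}\gets\bigwedge_j\Big(\mathit{cl}_j(C_j)\land\bigwedge_{h=1}^3\mathit{pr}_h(C_j,X_{j,h})\Big)\land\bigwedge_{b,i}\mathit{val}_{b,i}(X_{b,i}).$$

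Its instances with true bodies correspond exactly to the satisfying assignments of $\psi$ that agree with the blocks. ∎

### A.2 Proof of Lemma 1

Let $v$ encode $(w,1^k)$.

*Stratified type.* In F and U, membership of $(w,z)$ in $A$ is itself a test. Take $V=E\cup\{\mathit{yes}\gets\mathit{acc}\}$.

In B, decide $A$ by a polynomial-time machine that makes exactly $q=q(|v|)$ NP queries. For $j<q$, let $R_j$ say that query $j$, computed from $w$, $z$ and $j$ given earlier answers, has a positive answer. Let $R_q$ say that the machine accepts when given $q$ answers. These are NP tests, uniformly in $j$.

Construct their programs $E_j$ with disjoint new predicates. In the $\mathit{val}$ rules, read earlier answer $i$ from nullary atoms $a_i^0,a_i^1$. Add

$$a_j^1\gets\mathit{acc}_j\quad\text{and}\quad a_j^0\gets\mathit{not}\ \mathit{acc}_j\quad(j<q),\qquad\mathit{yes}\gets\mathit{acc}_q.$$

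The program is stratified. By induction on $j$ it computes the correct oracle answers, so (1) holds.

*Normal type.* The quantifier characterizations of $\Pi_2^P$, $\Pi_3^P$ and $\Pi_2^E$ give a test with

$$(w,z)\in A\iff\forall x\,\exists y\ \neg R(v;z,x,y).$$

In regime B, the innermost universal quantifier is absorbed by $\neg R$. Let $V$ consist of $E$ and

$$\mathsf y^0(I)\lor\mathsf y^1(I)\gets\mathit{pos}(I).\qquad\mathit{yes}\lor\mathit{no}.\qquad\mathit{no}\gets\mathit{acc}.$$

By splitting, an answer set chooses $y$ and then evaluates $R$. It can contain $\mathit{yes}$ exactly when $\mathit{acc}$ is false. Thus some answer set contains $\mathit{yes}$ iff $\exists y\,\neg R$, which gives (1). The program is negation-free and shiftable.

*Disjunctive type.* The characterizations of $\Pi_3^P$, $\Pi_4^P$ and $\Pi_3^E$ give a test with

$$(w,z)\in A\iff\forall x\,\exists y\,\forall u\ R(v;z,x,y,u).$$

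In regime B, the innermost existential quantifier is absorbed by $R$. Let $V$ consist of $E$ and

$$\begin{aligned}
&\mathsf y^0(I)\lor\mathsf y^1(I)\gets\mathit{pos}(I).\qquad\mathsf u^0(I)\lor\mathsf u^1(I)\gets\mathit{pos}(I).\\
&\mathsf u^0(I)\gets\mathit{acc},\mathit{pos}(I).\qquad\mathsf u^1(I)\gets\mathit{acc},\mathit{pos}(I).\qquad\mathit{yes}\gets\mathit{acc}.
\end{aligned}$$

Fix $z$ and $x$, and fix $y$ by splitting. Let $M_u$ be the least model of the definite rules together with $[z]$, $[x]$, $[y]$ and $[u]$. Each $M_u$ is a model of the remaining program, and every model contains some $M_u$. So all minimal models are among the $M_u$.

If $R$ fails at $u$, then $M_u$ contains neither $\mathit{acc}$ nor $\mathit{yes}$. If $R$ holds at $u$, then $M_u$ contains $\mathit{yes}$ and both $u$-atoms at every position. It then equals a set $M^*$ that is independent of $u$ and contains every $M_{u'}$.

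Hence $M^*$ is the unique minimal model if $R$ holds for all $u$. Otherwise $M^*$ is not minimal, and no minimal model contains $\mathit{yes}$. Some answer set therefore contains $\mathit{yes}$ iff $\exists y\,\forall u\,R$, which gives (1).

The remaining syntactic claims of part (a) follow from Lemma 2. For part (b), write membership in $L$ as $\exists y\,\neg R$ or $\exists y\,\forall u\,R$, for a test that uses neither $z$ nor $x$, and apply the last two constructions. ∎
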